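# Worst-case sensitivity of log Gaussian Cox risk maps to the population intensity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A disease risk map is computed from $n$ case locations and an estimate of the population at risk. We ask how far the map can move when that estimate is changed locally by factors between $e^{-\epsilon}$ and $e^{\epsilon}$, where $0<\epsilon\le1$. We study the exact posterior of a planar log Gaussian Cox process with a flat prior on the intercept and the other parameters fixed. For the exponential covariance, the largest change of the log risk map over all case patterns and populations is of exact order $\epsilon\sqrt{n/\log n}$. For Matérn smoothness $\nu$, the order is $\epsilon n^{2\nu/(1+2\nu)}$ if $\nu<1/2$ and $\epsilon\sqrt n$ if $\nu>1/2$. The upper bounds are uniform over discretization grids. The lower bounds need a disc on which the covariates are continuous, and use a population on two strips that narrow as $n$ grows. They hold for data generated by the model itself, and under any compactly supported hyper prior. With an intrinsic autoregression as prior, the change is at most $2\epsilon$.

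*Keywords:* Brascamp–Lieb inequality, disease mapping, Langevin diffusion, Matérn covariance, population intensity, posterior sensitivity.

## 1 Introduction

In disease mapping the intensity of cases is written as a population intensity times a risk function, and the population intensity is usually treated as known. For tick-borne encephalitis it is not known, because people are infected away from their homes. Beneš *et al.* (2002) therefore fitted a log Gaussian Cox process (LGCP; Møller *et al.*, 1998) under five population models, and found that the conclusions depended on the choice.

This suggests a quantitative question. If two population maps agree everywhere to within ten percent, how different can the two risk maps be? The ratio estimator of Bithell (1990) simply passes the error on. One might expect an LGCP to do at least as well, since it smooths the data and since its Gaussian field is meant partly to absorb population errors.

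We show that an LGCP can magnify the error, and we find the exact order of the magnification. Put
$$
a_n=\begin{cases} n^{2\nu/(1+2\nu)}, & 0<\nu<1/2,\\ \sqrt{n/\log n}, & \nu=1/2,\\ \sqrt n, & \nu>1/2,\end{cases}
$$
where $\nu$ is the Matérn smoothness. Suppose that the covariate effects and covariance parameters are fixed. Then an error of at most $\epsilon$ in the log population moves the log risk map by at most $C\epsilon a_n$ (Theorem 1). This order is attained by suitable populations depending on $n$, provided the covariates are continuous on some disc (Theorem 2 and Corollary 1). The exponential covariance used for the tick data is thus exactly the critical case. No Gaussian approximation to the posterior is made.

Section 2 describes the model and earlier work. Section 3 develops the posterior estimates, and Section 4 contains the results and a discussion. An inequality for Matérn precision matrices is proved in the Appendix.

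## 2 Model and background

### 2.1 Description of model and problem

Let $S\subset\mathbb R^2$ be compact. A *population* is a non-zero finite measure $\rho$ on $S$. The cases form a Poisson process with intensity measure $\pi\rho$, where
$$\pi(s)=\exp\big(\beta_0+\ell(s)+Y(s)\big),\qquad \ell(s)=\beta^{\mathsf T}d(s),$$
and $d$ is a vector of bounded Borel covariates. The field $Y$ is continuous, stationary and Gaussian, with mean zero, variance $\sigma^2$, covariance function $c$, and spectral density proportional to $(\alpha^{-2}+|\omega|^2)^{-1-\nu}$. For $\nu=1/2$ we have $c(s)=\sigma^2e^{-|s|/\alpha}$. The reproducing kernel Hilbert space $H$ of $Y$ is the Sobolev space of order $1+\nu$. Its norm is given by $\|u\|_H^2=\int uLu$, where $L$ is a positive multiple of $(\alpha^{-2}-\Delta)^{1+\nu}$.

The intercept $\beta_0$ has a flat prior, and $\theta=(\beta,\sigma,\alpha)$ has a compactly supported hyper prior $p$. We say that $\theta$ is *fixed* if $p$ is a point mass. Let $x$ be a pattern of $n\ge2$ cases, ties allowed, which we identify with its counting measure. Integrating out $\beta_0$ gives the posterior
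$$
\Pi_\rho(\mathrm d\theta,\mathrm dY)\ \propto\ \prod_{\xi\in x}\frac{e^{\ell(\xi)+Y(\xi)}}{\int e^{\ell+Y}\mathrm d\rho}\;P_\theta(\mathrm dY)\,p(\mathrm d\theta), \tag{1}
$$
where $P_\theta$ is the Gaussian law of $Y$. We write $E_\rho$ for expectation under (1). Taking $S$ to be a lattice gives the discretized LGCP.

The risk map displayed in Section 4.4 of Beneš *et al.* (2002) is
$$R_\rho(s)=\log E_\rho\big[\pi(s)/\sup_S\pi\big].$$
We study
$$D_n(\epsilon)=\sup\,\big|R_{e^h\rho}(s)-R_\rho(s)\big|,$$
where the supremum is over $s\in S$, patterns of $n$ cases, populations $\rho$, and Borel functions $h$ with $|h|\le\epsilon$. Replacing $\rho$ by $e^h\rho$ changes the product in (1) by a factor between $e^{-n\epsilon}$ and $e^{n\epsilon}$. Hence
$$D_n(\epsilon)\le 2n\epsilon. \tag{2}$$

### 2.2 Previous work

General stability results for posteriors (Stuart, 2010; Sprungk, 2020) use a bound on the change in the log likelihood, as (2) does. For LGCPs, Waagepetersen (2004) and Simpson *et al.* (2016) control the effect of numerical approximation for a given data set. Expressing local sensitivity as a posterior covariance is standard; see Giordano *et al.* (2018).

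The closest results concern Gaussian process regression with a uniformly bounded error in the mean function. Bogunovic and Krause (2021) bound its effect using a factor $\sqrt n$. Maran and Szepesvári (2026) obtain smaller factors from Lebesgue constants, under spectral assumptions, for one-dimensional and product kernels. In those problems the estimator is linear and the design is given. In (1) the role of the design is played by the random intensity $\pi\rho$, which itself responds to the error. We know of no earlier sharp bound for this posterior.

Our use of coupled Langevin diffusions and a dual linear equation follows ideas of Helffer and Sjöstrand (1994) and Funaki and Spohn (1997). Lemma 2 below is an inequality of Stroock–Varopoulos type (Varopoulos, 1985). Such inequalities can fail for operators of order greater than two (Li and Sire, 2021), so we prove the version that we need.

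## 3 Posterior calculations

In this section $\theta$ is fixed. Constants $C$ depend only on $\nu$, $\sigma$, $\alpha$ and the diameter of $S$, and may change from line to line. Norms $\|\cdot\|_2$ and $\|\cdot\|_4$ of random variables refer to the posterior.

### 3.1 Reduction to discretized LGCPs

Write $\operatorname{osc}y=\max y-\min y$. Let $\mathcal G$ be the class of functions $G$ on $C(S)$ such that
$$|G(y)-G(y')|\le\operatorname{osc}(y-y').$$
Then $R_\rho(s)=\log E_\rho e^{G(Y)}$, where $G(y)=\ell(s)+y(s)-\sup(\ell+y)$ belongs to $\mathcal G$.

Bounds for $\mathcal G$ can be reduced to finite $S$. First absorb $e^\ell$ into $\rho$. Take finite nets in $S$ with mesh tending to zero, and move the cases and the masses of $\rho$ and $e^h\rho$ to the nearest net point. Add the same vanishing mass to both measures at every net point. Evaluate $G$ on the function obtained from the net values by a continuous partition of unity.

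These operations preserve $n$, the class $\mathcal G$ and the bound $|h|\le\epsilon$. The likelihood and $e^G$ converge pathwise, and their product is dominated by a multiple of $e^{(n+1)\operatorname{osc}Y}$. This is integrable by Fernique's theorem, so the posterior expectations converge. On a finite set we may also take $G$ smooth, by mollification.

Suppose then that $S=\{s_1,\dots,s_m\}$ and that all masses $\rho_i$ are positive. Let $K$ be the covariance matrix of $Y$, and define $Q$ by
$$\|z\|_Q^2=z^{\mathsf T}Qz=\min_{a\in\mathbb R}\,(z-a\mathbf 1)^{\mathsf T}K^{-1}(z-a\mathbf 1).$$
Note that
$$\operatorname{osc}z\le2\sigma\|z\|_Q. \tag{3}$$
The posterior density of $Z=\beta_0\mathbf 1+Y$ is proportional to $e^{-V}$, where
$$V(z)=\tfrac12z^{\mathsf T}Qz-x^{\mathsf T}z+\sum_i\Lambda_i,\qquad \Lambda_i=\rho_ie^{z_i}.$$
The total intensity $T=\sum_i\Lambda_i$ is Gamma$(n,1)$ distributed and independent of $Y$. In particular the fitted counts $\lambda_i=E_\rho\Lambda_i$ sum to $n$.

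### 3.2 Basic inequalities

The inequality of Brascamp and Lieb (1976) says that $\operatorname{Var}\Phi\le E[\nabla\Phi^{\mathsf T}(\nabla^2V)^{-1}\nabla\Phi]$ for smooth square integrable $\Phi$, when $\nabla^2V$ is positive definite. Here $\nabla^2V=Q+\operatorname{diag}(\Lambda)$, so
$$\operatorname{Var}_\rho\Phi\le E_\rho\sum_i(\partial_i\Phi)^2/\Lambda_i. \tag{4}$$

The posterior of $Y$ is $N(0,K)$ multiplied by a log-concave function. For such a law, a function $G$ which is $l$-Lipschitz in the norm $(y^{\mathsf T}K^{-1}y)^{1/2}$ satisfies
$$\log E_\rho e^{t(G-E_\rho G)}\le l^2t^2/2,\qquad t\in\mathbb R; \tag{5}$$
see Ledoux (2001, Chapter 5). We may take $l=2\sigma$ for $G\in\mathcal G$. For $G=Y(s)-Y(s')$ we may take $l=C|s-s'|^{\bar\nu}$, where $\bar\nu=\min(\nu,1/2)$. By Section 3.1, both bounds hold for general $S$. In particular,
$$\|e^{G}\|_2\le C\,E_\rho e^G,\qquad G\in\mathcal G. \tag{6}$$

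**Lemma 1.** *For general $S$ put*
$$U(s)=Y(s)-\log\int e^{\ell+Y}\mathrm d\rho,\qquad k(s)=\log E_\rho e^{U(s)-E_\rho U(s)},\qquad W_0(s)=\frac{e^{U(s)}}{E_\rho e^{U(s)}}.$$
*Then $0\le k\le C$, $\|W_0(s)\|_2+\|1/W_0(s)\|_2\le C$, and*
$$|k(s)-k(s')|+\|W_0(s)-W_0(s')\|_2\le C|s-s'|^{\bar\nu}.$$

*Proof.* Let $\tilde U=U-E_\rho U$. As a function of $Y$, $U(s)$ belongs to $\mathcal G$. So Jensen's inequality and (5) give the first two claims. Since $U(s)-U(s')=Y(s)-Y(s')$, (5) also gives
$$\|e^{\tilde U(s)}-e^{\tilde U(s')}\|_2\le\|\tilde U(s)-\tilde U(s')\|_4\,\|e^{\tilde U(s)}+e^{\tilde U(s')}\|_4\le C|s-s'|^{\bar\nu}.$$
The last claim follows because $1\le E_\rho e^{\tilde U(s)}\le C$. □

The next lemma is proved in the Appendix. Functions act coordinatewise on vectors.

**Lemma 2.** *Let $S$ be finite and $r\in\mathbb R^m$.*

*(a) If $\nu<1/2$ and $\phi(t)=\operatorname{sign}(t)|t|^{2\nu}$, then $r^{\mathsf T}Q\phi(r)\ge0$.*

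*(b) If $\nu=1/2$, $0<\delta<1$ and $\phi_\delta(t)=\int_0^t\log\frac{1+u^2}{\delta^2+u^2}\,\mathrm du$, then $r^{\mathsf T}Q\phi_\delta(r)\ge-C\|r\|_Q^3$, where $C$ does not depend on $\delta$.*

### 3.3 Coupled Langevin diffusions

Let $S$ be finite, and let $V'$ and $\Lambda'$ correspond to the population $e^h\rho$. Consider
$$\mathrm dZ=-\nabla V(Z)\,\mathrm dt+\sqrt2\,\mathrm dB,\qquad \mathrm dZ'=-\nabla V'(Z')\,\mathrm dt+\sqrt2\,\mathrm dB,$$
driven by the same Brownian motion. The potentials are smooth and convex, so the diffusions do not explode. Each has the corresponding posterior as its invariant and limiting law. The difference $v=Z'-Z$ satisfies
$$\dot v_i=-(Qv)_i-w_i(v_i+h_i), \tag{7}$$
where $w_i(t)$ is the logarithmic mean of $\Lambda_i(t)$ and $\Lambda_i'(t)$. Thus $0<w_i\le(\Lambda_i+\Lambda_i')/2$.

**Lemma 3.** *If $\nu<1/2$ and $|h|\le\epsilon$, the two posteriors have a coupling with $E[\operatorname{osc}(Z'-Z)^2]\le C\epsilon^2a_n^2$.*

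*Proof.* Start both diffusions in equilibrium, independently of $B$, and fix a horizon $\tau$. Put $o(t)=\operatorname{osc}v(t)$ and $J=\int_0^\tau o^2$. Let $\eta(t)=o(t)(\mathbf e_i-\mathbf e_j)$, where $i$ and $j$ are the first indices at which $v(t)$ is largest and smallest. Then $\eta^{\mathsf T}v=o^2$. For each sample path solve
$$-\dot r+Qr+\operatorname{diag}(w)\,r=\eta\quad\text{on }[0,\tau],\qquad r(\tau)=0. \tag{8}$$
Differentiating $r^{\mathsf T}v$ and using (7), we get
$$J=r(0)^{\mathsf T}v(0)-\int_0^\tau\sum_iw_ir_ih_i. \tag{9}$$

Multiply (8) by $r$ and integrate. By (3),
$$\tfrac12|r(0)|^2+\int_0^\tau\|r\|_Q^2\le\int_0^\tau o\operatorname{osc}r\le2\sigma J^{1/2}\Big(\int_0^\tau\|r\|_Q^2\Big)^{1/2}.$$
Hence $|r(0)|^2+\int_0^\tau(\operatorname{osc}r)^2\le CJ$.

Next put $q=1+2\nu$, multiply (8) by the function $\phi(r)$ of Lemma 2(a), and integrate. The time derivative contributes $\sum_i|r_i(0)|^q/q\ge0$, and the term containing $Q$ is non-negative. Therefore
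$$\int_0^\tau\sum_iw_i|r_i|^q\le2\int_0^\tau o\,(\operatorname{osc}r)^{q-1}\le C\tau^{1-q/2}J^{q/2}.$$
Applying Hölder's inequality in (9) now gives
$$(J/\tau)^{1/2}\le C\tau^{-1/2}|v(0)|+C\epsilon\Big(\frac1\tau\int_0^\tau\sum_iw_i\Big)^{1-1/q}.$$
We have $E\sum_iw_i(t)\le n$ and $2-2/q<1$. Squaring and using Jensen's inequality, we obtain
$$EJ/\tau\le CE|v(0)|^2/\tau+C\epsilon^2a_n^2.$$
For large $\tau$ there is consequently a time $t\le\tau$ at which $(Z(t),Z'(t))$ is the required coupling. □

## 4 Results and discussion

### 4.1 Upper bound

**Theorem 1.** *Let $\theta$ be fixed. For every pattern of $n\ge2$ cases, every population $\rho$, every Borel $h$ with $|h|\le\epsilon$, and every $G\in\mathcal G$,*
$$\big|\log E_{e^h\rho}\,e^{G(Y)}-\log E_\rho\,e^{G(Y)}\big|\le C\epsilon a_n.$$
*The constant depends only on $\nu,\sigma,\alpha$ and the diameter of $S$. In particular $D_n(\epsilon)\le C\epsilon a_n$, uniformly over discretization grids.*

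*Proof.* We may assume that $S$ is finite and $G$ is smooth. By the argument for (2), we may also assume $n\ge16$. Put $F=e^G/E_\rho e^G$ and $\mu_i=\operatorname{Cov}_\rho(F,\Lambda_i)$. Then $\|F\|_2\le C$ by (6), and
$$\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\log E_{e^{th}\rho}\,e^G=-\sum_ih_i\mu_i.$$
It suffices to bound this derivative by $C\epsilon a_n$ for every $\rho$, since we can then integrate over $t\in[0,1]$.

*The case $\nu>1/2$.* By (4), $\operatorname{Var}_\rho(\sum_ih_i\Lambda_i)\le\epsilon^2n$. The bound follows by the Cauchy–Schwarz inequality.

*The case $\nu<1/2$.* We have $|e^{G(z')}-e^{G(z)}|\le(e^{G(z')}+e^{G(z)})\operatorname{osc}(z'-z)$. Lemma 3 and (6) therefore give
$$|E_{e^{th}\rho}\,e^G-E_\rho e^G|\le Ct\epsilon a_n\big(E_{e^{th}\rho}\,e^G+E_\rho e^G\big).$$
Divide by $t$ and let $t\downarrow0$.

*The case $\nu=1/2$.* We show in three steps that $\sum_i|\mu_i|\le C\sqrt{n/\log n}$.

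*Step 1: only a bounded number of fitted cases lie where the relative uncertainty exceeds a given level.* Put
$$W_i=\Lambda_i/\lambda_i=(T/n)W_0(s_i),\qquad \kappa_i=\|W_i-1\|_2.$$
By Lemma 1 and the independence of $T$ and $Y$,
$$\kappa_i+\|1/W_i\|_2\le C,\qquad \|W_i-W_j\|_2\le C|s_i-s_j|^{1/2}.$$

For $0<t\le1$, cover $S$ by at most $Ct^{-4}$ disjoint squares of side $t^2$. For a square $A$ let $\Lambda(A)$ and $\lambda(A)$ be the corresponding sums. By (4), $\operatorname{Var}_\rho\Lambda(A)\le\lambda(A)$. Also, $\Lambda(A)/\lambda(A)$ is a convex combination of the $W_j$ with $s_j\in A$. Hence
$$\kappa_i\le C_0t+\lambda(A)^{-1/2},\qquad s_i\in A.$$
A square containing a point with $\kappa_i>(C_0+1)t$ must therefore have $\lambda(A)<t^{-2}$. It follows that the sum of $\lambda_i$ over all such points is at most $Ct^{-6}$. Since the $\kappa_i$ are bounded, integration over $t$ gives
$$\sum_i\lambda_i\kappa_i^7\le C. \tag{10}$$

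*Step 2: an almost linear equation.* Put
$$r_i=\operatorname{Cov}_\rho(F,Z_i),\qquad \zeta_i=\operatorname{Cov}_\rho(F,W_i-\log W_i),\qquad \eta=E_\rho\nabla F.$$
Then $\mu_i=\lambda_i(r_i+\zeta_i)$. Since $\eta=E_\rho[F\nabla G]$ and $E_\rho F=1$, we have $|\eta^{\mathsf T}y|\le\operatorname{osc}y$ for all $y$. Integration by parts gives $\eta=\operatorname{Cov}_\rho(F,\nabla V)=Qr+\mu$. Thus, for every vector $g$,
$$r^{\mathsf T}Qg+\sum_i\lambda_ir_ig_i=\eta^{\mathsf T}g-\sum_i\lambda_i\zeta_ig_i. \tag{11}$$

Apply (4) to $\Phi=\sum_i\lambda_ig_i(W_i-\log W_i)$. Here $\partial_i\Phi=\lambda_ig_i(W_i-1)$, and
$$E_\rho[(W_i-1)^2/W_i]\le\kappa_i\|1-1/W_i\|_2\le C\kappa_i.$$
Consequently
$$\Big|\sum_i\lambda_i\zeta_ig_i\Big|=|\operatorname{Cov}_\rho(F,\Phi)|\le C\Big(\sum_i\lambda_i\kappa_ig_i^2\Big)^{1/2}. \tag{12}$$

Taking $g=\operatorname{sign}\zeta$ in (12), and using (10) and $\sum_i\lambda_i=n$, gives
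$$\sum_i\lambda_i|\zeta_i|\le Cn^{3/7}. \tag{13}$$
Taking $g=r$ in (11), and using (3) and (12), gives
$$\|r\|_Q^2+\sum_i\lambda_ir_i^2\le C. \tag{14}$$

*Step 3: the logarithmic gain.* Let $\delta=n^{-1/4}$ and take $g=\phi_\delta(r)$ in (11). Since $0\le\phi_\delta'(t)\le\log(1+t^{-2})$, we have $|\phi_\delta(t)|\le C\min(1,|t|^{6/7})$, uniformly in $\delta$. Hence $|\eta^{\mathsf T}g|\le C$. By (10) and (14),
$$\sum_i\lambda_i\kappa_ig_i^2\le C\Big(\sum_i\lambda_i\kappa_i^7\Big)^{1/7}\Big(\sum_i\lambda_ir_i^2\Big)^{6/7}\le C.$$
Lemma 2(b) and (14) give $r^{\mathsf T}Qg\ge-C$. So (11) and (12) imply
$$\sum_i\lambda_ir_i\phi_\delta(r_i)\le C.$$

Every term in this sum is non-negative. For $|t|\le\delta$ we have $t\phi_\delta(t)\ge t^2\log(\sqrt n/2)\ge\frac14t^2\log n$. Splitting the indices according to whether $|r_i|\le\delta$, we obtain
$$\sum_i\lambda_i|r_i|\le\Big(n\sum_{|r_i|\le\delta}\lambda_ir_i^2\Big)^{1/2}+\frac1\delta\sum_i\lambda_ir_i^2\le C\sqrt{n/\log n}+Cn^{1/4}.$$
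Together with (13), this is the required bound on $\sum_i|\mu_i|$. □

### 4.2 Lower bound

Consider a population living on the two banks of a narrow river, and a map which overstates one bank and understates the other. If the banks are close enough, the prior does not let the risk jump between them. The posterior responds with a steep slope, which it extrapolates across the region.

**Theorem 2.** *Suppose that $S$ contains a closed disc on which the covariates are continuous, and let $p$ be any compactly supported hyper prior. Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There are constants $c_0,C>0$, a point $s_+\in S$, a function $h$ with $|h|\le\epsilon$, and absolutely continuous populations $\rho_n$ with the following property.*

*Draw $(\theta,Y)$ from the prior, and let $x$ consist of $n$ independent points with distribution proportional to $\pi\rho_n$. Then, for all large $n$,*
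$$E\sup_{s\in S}|R_{\rho_n}(s)|\le C\qquad\text{and}\qquad P\big(R_{e^h\rho_n}(s_+)\le-c_0a_n\big)\ge1-\delta.$$

*Proof.* With the correct population, (1) is the conditional distribution of $(\theta,Y)$ given $x$. Jensen's inequality gives $0\le-R_{\rho_n}(s)\le E[\operatorname{osc}(\ell+Y)\mid x]$ for all $s$. This proves the first claim.

Choose coordinates so that the disc has centre $0$ and radius $2$. Let $s_\pm=(0,\pm1)$. For a constant $\gamma\in(0,1]$ chosen below, put $b=\gamma a_n/n$ and
$$B_\pm=\{(t,y):|t|\le1,\ b\le\pm y\le2b\}.$$
Let $\rho=\rho_n$ be the uniform probability on $B_+\cup B_-$, and let $h(t,y)=\epsilon\operatorname{sign}y$. For a function $u$ write $u^*(t,y)=u(t,-y)$.

Let $\Theta$ be the support of $p$. All constants below are uniform over $\theta\in\Theta$. The function
$$g_\theta=c(\cdot-s_+)-c(\cdot-s_-)$$
is odd in $y$. The Matérn covariance is smooth away from the origin, with strictly negative radial derivative. So there are $c_1,c_2>0$ such that $c_1b\le g_\theta\le c_2b$ on $B_+$ for large $n$.

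*Step 1: the data.* Let $f_0$ be the density of a case with respect to $\rho$, given the true risk, and put $\mu_0=x-nf_0\rho$. Given the true risk, $\iint c(s-s')\,\mu_0(\mathrm ds)\mu_0(\mathrm ds')$ has mean at most $n\sigma^2$ for each $\theta$. The spectral densities for different $\theta\in\Theta$ are uniformly comparable. Hence there is an $M$, independent of $n$ and $\gamma$, such that with probability at least $1-\delta/2$,
$$|\log f_0|\le M\ \text{ on }B_\pm,\qquad \sup_{\theta\in\Theta}\iint c(s-s')\,\mu_0(\mathrm ds)\mu_0(\mathrm ds')\le Mn. \tag{15}$$

Moreover, for each fixed $\gamma$,
$$\sup_{\theta\in\Theta}\frac1{nb}\Big|\int g_\theta\,\mathrm dx\Big|\to0\quad\text{in probability}. \tag{16}$$
Indeed, for each $\theta$ the conditional variance of $(nb)^{-1}\int g_\theta\,\mathrm dx$ is $O(1/n)$. Its conditional mean is $\int_{B_+}(g_\theta/b)(f_0-f_0^*)\,\mathrm d\rho$, which tends to zero because the true risk is continuous on the disc. Finally, $g_\theta/b$ is Lipschitz in $\theta$, uniformly on $B_\pm$ and in $n$. A finite net in $\Theta$ gives (16).

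*Step 2: the fitted intensity is uniformly integrable.* Assume (15), fix any $\theta\in\Theta$, and consider the posterior given $\theta$ under the wrong population $e^h\rho$. Let $\bar y$ be the posterior mean of $Y$. Write the posterior mean intensity measure as $nf\rho$, so that $\int f\,\mathrm d\rho=1$. Gaussian integration by parts in (1), and the definition of $k$ in Lemma 1, give
$$\bar y(s)=\int c(s-s')\,(x-nf\rho)(\mathrm ds'),\qquad \log f=\bar y+h+\ell+k+\text{const}. \tag{17}$$
The first identity defines $\bar y$ as an element of $H$, and
$$\|\bar y\|_H^2=\int\bar y\,\mathrm d\mu_0-n\int(f-f_0)\,\bar y\,\mathrm d\rho.$$
By the second identity, $\bar y-\log(f/f_0)$ is within a bounded distance of a constant on $B_+\cup B_-$. Since $f-f_0$ has integral zero,
$$\|\bar y\|_H^2+n\int(f-f_0)\log(f/f_0)\,\mathrm d\rho\le\sqrt{Mn}\,\|\bar y\|_H+C_Mn.$$
The integrand on the left is non-negative. It follows that, for $N\ge2e^M$,
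$$\|\bar y\|_H^2\le C_Mn,\qquad \int_{f>N}f\,\mathrm d\rho\le\frac{C_M}{\log N-M}. \tag{18}$$

*Step 3: the fitted field cannot separate the banks.* Take Fourier transforms and apply the Cauchy–Schwarz inequality in the second frequency variable. For $u\in H$ and $b\le y\le2b$ this gives
$$\int_{\mathbb R}|u(t,y)-u(t,-y)|^2\mathrm dt\le CA(b)\|u\|_H^2,\qquad A(b)=\int_{\mathbb R}\frac{\min(1,b^2\omega^2)}{(1+\omega^2)^{1+\nu}}\,\mathrm d\omega.$$
For $\nu<1/2$, $\nu=1/2$ and $\nu>1/2$, the order of $A(b)$ is $b^{1+2\nu}$, $b^2\log(1/b)$ and $b^2$, respectively. In each case $nA(b)\le C\gamma$ for large $n$.

On $B_+$ write $\log(f/f^*)=2\epsilon+\Xi$. By (17), Lemma 1 and the continuity of the covariates, $\Xi=\bar y-\bar y^*+o(1)$ uniformly. Hence, by (18),
$$\int_{B_+}|\Xi|\,\mathrm d\rho\le C_M\sqrt\gamma+o(1). \tag{19}$$

*Step 4: conclusion.* We have $f-f^*=(f+f^*)\tanh(\epsilon+\Xi/2)$ on $B_+$, and $\int_{B_+}(f+f^*)\,\mathrm d\rho=1$. Since $g_\theta$ is odd,
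$$
\begin{aligned}
\frac1b\int g_\theta f\,\mathrm d\rho&\ge c_1\tanh\epsilon-c_2\int_{B_+}(f+f^*)\min(2,|\Xi|)\,\mathrm d\rho\\
&\ge c_1\tanh\epsilon-2c_2N\int_{B_+}|\Xi|\,\mathrm d\rho-2c_2\int_{f>N}f\,\mathrm d\rho .
\end{aligned}
$$
Choose $N$ large using (18), and then $\gamma$ small using (19). The right side is then at least $\frac12c_1\tanh\epsilon$ for large $n$. By (16) and (17), with probability at least $1-\delta$ we have, for all $\theta\in\Theta$,
$$\bar y(s_+)-\bar y(s_-)=\int g_\theta\,\mathrm dx-n\int g_\theta f\,\mathrm d\rho\le-\tfrac14c_1\gamma a_n\tanh\epsilon.$$
Finally, $\pi(s_+)/\sup\pi\le\pi(s_+)/\pi(s_-)$. By (5), the posterior mean of the latter ratio, given $\theta$, is at most $C\exp(\bar y(s_+)-\bar y(s_-))$. Averaging over the posterior of $\theta$ completes the proof. □

**Corollary 1.** *Let $\theta$ be fixed, and suppose that $S$ contains a closed disc on which the covariates are continuous. There are $c_0,C>0$ and $n_0$ such that*
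$$c_0\,\epsilon a_n\le D_n(\epsilon)\le C\epsilon a_n,\qquad n\ge n_0,\quad 0<\epsilon\le1.$$
*The lower bound also holds under every compactly supported hyper prior.*

*Proof.* The upper bound is Theorem 1. Theorem 2 with $\epsilon=1$, together with Markov's inequality, shows that $D_n(1)$ is at least a positive multiple of $a_n$ for large $n$. Dividing a perturbation into $\lceil1/\epsilon\rceil$ equal steps gives $D_n(1)\le(2/\epsilon)D_n(\epsilon)$. □

**Remark.** For fixed $\theta$ and $x$, the map $R_\rho$ is continuous under weak convergence of $e^\ell\rho$. The populations in the lower bound may therefore be replaced by everywhere positive Gaussian kernel smoothings of census data, as used by Beneš *et al.* (2002). It suffices to take a sufficiently fine census on the banks and a sufficiently small bandwidth, both depending on $n$, and to perturb only the census weights.

### 4.3 Comparison with an area level model

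The intrinsic autoregression of Besag *et al.* (1991) behaves differently. The following is an instance of the familiar monotone coupling argument (Holley, 1974).

**Proposition 1.** *Let $S$ be the vertex set of a finite connected graph. Fix $\beta$, and give $Z$ the improper prior with $z^{\mathsf T}Qz=\sum_{i\sim j}q_{ij}(z_i-z_j)^2$, where the $q_{ij}>0$ are fixed. Then $D_n(\epsilon)\le2\epsilon$ for all $n$.*

*Proof.* Use (7) with $Z'(0)=Z(0)$ drawn from the posterior for $\rho$. If $v_i=\max v>\epsilon$, then $(Qv)_i\ge0$ and $v_i+h_i>0$, so $\dot v_i\le0$. The same argument applies to the minimum, and hence $\max_i|v_i(t)|\le\epsilon$ for all $t$. A subsequential limit as $t\to\infty$ couples the two posteriors with $\operatorname{osc}(Z'-Z)\le2\epsilon$ almost surely. □

### 4.4 Discussion

Under the autoregression, a population map which is accurate to a fixed percentage gives a corresponding guarantee for the risk map, however many cases there are. For a planar Matérn LGCP there is no such guarantee, whatever the smoothness. In Theorem 2 the correct population gives a log risk map which stays bounded in mean. With the exponential covariance, an arbitrarily small fixed percentage error drives the estimated relative risk at $s_+$ below $\exp(-c_0\sqrt{n/\log n})$.

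These are worst-case results. The strips narrow with $n$, and $s_+$ lies away from the population, so the effect is one of extrapolation. We do not claim that it explains the differences observed for the tick data. The upper bound also requires fixed covariate effects and covariance parameters. Under a general compactly supported hyper prior we have proved only that $c_0\epsilon a_n\le D_n(\epsilon)\le2n\epsilon$, and the exact order remains open.

## Appendix: An inequality for Matérn precision matrices

For $0<\nu<1$ define
$$\mathcal A\psi(t)=\int_0^\infty\big(2\psi(t)-\psi(t+y)-\psi(t-y)\big)\,y^{-1-2\nu}\,\mathrm dy.$$
This is a positive multiple of $(-\mathrm d^2/\mathrm dt^2)^\nu\psi$. The following lemma is used to prove Lemma 2.

**Lemma 4.** *Let $0<\nu<1$, and let $u$ be a real Schwartz function on $\mathbb R^2$. Let $\chi$ be smooth with $\chi(0)=0$. Suppose that $\psi=\chi'$ is non-negative and that $\psi$ and $\psi''$ are bounded. Then*
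$$\int\chi(u)\,Lu\ \ge\ c_3\int|\nabla u|^{2+2\nu}\,(\mathcal A\psi)(u),$$
*where $c_3>0$ does not depend on $u$ or $\chi$.*

*Proof.* We begin on the line. Let $f$ be a real Schwartz function on $\mathbb R$. For $a<b$, let $N(a,b)$ be the Lebesgue measure of the set of $t$ for which one of $f(t),f(t+1)$ is below $a$ and the other is above $b$. By Fubini's theorem,
$$I(f):=\int\big(f(t+1)-f(t)\big)\big(\chi(f(t+1))-\chi(f(t))\big)\,\mathrm dt=\iint_{a<b}(\psi(a)+\psi(b))\,N(a,b)\,\mathrm da\,\mathrm db.$$

For each $t$ counted in $N(a,b)$, the interval $[t,t+1]$ contains a component $I_0$ of $\{a<f<b\}$ with endpoint values $a$ and $b$. A given such component is contained in $[t,t+1]$ for a set of $t$ of measure $(1-|I_0|)_+$. Since $\int_{I_0}|f'|\ge b-a$, this measure is at most $\int_{I_0}(|f'|/(b-a)-1)_+$. Summing over components,
$$N(a,b)\le\int_{\{a<f<b\}}\Big(\frac{|f'(t)|}{b-a}-1\Big)_+\mathrm dt.$$
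Insert this bound and integrate first over $a<f(t)<b$. The result is
$$I(f)\le\int f'(t)^2\int_0^1\big[\psi(f+zf')+\psi(f-zf')\big]\,\Omega(z)\,\mathrm dz\,\mathrm dt, \tag{20}$$
where $\Omega(z)=\int_z^1(1/y-1)\,\mathrm dy\ge0$ and $\int_0^1\Omega=1/2$.

For $\xi\in\mathbb R^2$ write $u_\xi=u(\cdot+\xi)$ and $m_\xi=\xi\cdot\nabla u$. Apply (20) on every line parallel to $\xi$. This gives
$$
\begin{aligned}
&\int\big[m_\xi^2\,\psi(u)-(u_\xi-u)(\chi(u_\xi)-\chi(u))\big]\\
&\qquad\ge\int m_\xi^2\int_0^1\big[2\psi(u)-\psi(u+zm_\xi)-\psi(u-zm_\xi)\big]\,\Omega(z)\,\mathrm dz .
\end{aligned}\tag{21}
$$
Now integrate (21) against $|\xi|^{-4-2\nu}\mathrm d\xi$. The integral
$$\int\big[(\xi\cdot\omega)^2-|e^{i\xi\cdot\omega}-1|^2\big]\,|\xi|^{-4-2\nu}\,\mathrm d\xi$$
converges and is a positive multiple of $|\omega|^{2+2\nu}$. By Plancherel's theorem, the left side of (21) therefore yields a positive multiple of $\int\chi(u)(-\Delta)^{1+\nu}u$.

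On the right side, the bracket is bounded by a multiple of $\min(1,m_\xi^2)$, so Fubini's theorem applies. Polar coordinates for $\xi$ give a positive multiple of $\int|\nabla u|^{2+2\nu}(\mathcal A\psi)(u)$. This proves the inequality with $(-\Delta)^{1+\nu}$ in place of $L$.

It remains to treat the difference
$$(\alpha^{-2}-\Delta)^{1+\nu}-(-\Delta)^{1+\nu}=(1+\nu)\int_0^{\alpha^{-2}}(t-\Delta)^\nu\,\mathrm dt.$$
Each $(t-\Delta)^\nu$ is a positive multiple of $\int_0^\infty(1-e^{-\tau t}e^{\tau\Delta})\tau^{-1-\nu}\mathrm d\tau$. We have $u\chi(u)\ge0$. Also $\int\chi(u)(u-e^{\tau\Delta}u)\ge0$, because the heat kernel is a symmetric probability kernel and $\chi$ is non-decreasing. So the difference contributes a non-negative amount. □

*Proof of Lemma 2.* Let $a$ attain the minimum in the definition of $\|r\|_Q$. Then $\mu=Qr=K^{-1}(r-a\mathbf 1)$ has sum zero. The function $u=\sum_i\mu_ic(\cdot-s_i)$ satisfies
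$$u(s_i)=r_i-a,\qquad Lu=\sum_i\mu_i\delta_{s_i},\qquad \|u\|_H=\|r\|_Q.$$
Let $\varphi$ be smooth, with $\varphi'$ non-negative and $\varphi',\varphi'''$ bounded. Put $\chi(t)=\varphi(t+a)-\varphi(a)$. The functions $u^{(\tau)}=e^{\tau\Delta}u$ are Schwartz functions, have $H$-norm at most $\|u\|_H$, and converge uniformly to $u$ as $\tau\downarrow0$. Hence
$$r^{\mathsf T}Q\varphi(r)=\sum_i\mu_i\chi(u(s_i))=\lim_{\tau\downarrow0}\int\chi(u^{(\tau)})\,Lu^{(\tau)}. \tag{22}$$

(a) Take $\varphi=\phi*j$, where $j$ is a smooth, compactly supported probability density. For $\nu<1/2$, the function $\phi'(t)=2\nu|t|^{2\nu-1}$ is a positive multiple of the Riesz kernel of order $2\nu$ on the line (Stein, 1970, Chapter V). So $\mathcal A\varphi'$ is a positive multiple of $j$. By Lemma 4, (22) is non-negative. Now let $j$ concentrate at zero.

(b) Take $\varphi=\phi_\delta$. The harmonic extension of $\phi_\delta'$ to the upper half plane is
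$$\log\frac{(1+y)^2+t^2}{(\delta+y)^2+t^2}.$$
Its outward normal derivative at $y=0$ gives
$$(-\mathrm d^2/\mathrm dt^2)^{1/2}\phi_\delta'(t)=\frac{2\delta}{\delta^2+t^2}-\frac2{1+t^2}\ge-2.$$
By Lemma 4 and the Sobolev embedding $H^{1/2}(\mathbb R^2)\subset L^3(\mathbb R^2)$, each integral in (22) is at least
$$-C\int|\nabla u^{(\tau)}|^3\ge-C\|u\|_H^3=-C\|r\|_Q^3.\qquad\square$$
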